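# Trap-Free Constraints for Networks with an Affine Last Layer: A Characterization, and KKT Convergence of Stochastic Lagrangian Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for constrained machine learning can stall at stationary points of the constraint violation. We call such points traps, and we determine which constraints never have them. Consider networks with an affine last layer and bounded outputs, and constraints given by expectations of $C^1$ losses of the output. No network and no data distribution has a trap if and only if the losses satisfy a finite-dimensional inequality.

If the loss gradients are Lipschitz and the zero output is strictly feasible, the inequality can always be enforced by repeating the constraints at finitely many temperatures. This may shrink the feasible set. For the resulting system, with weights in a suitable compact convex set, projected stochastic Lagrangian descent–ascent with primal steps $\alpha/k$ almost surely has only feasible KKT limit points. The result holds from every initialization, for definable nonsmooth networks and arbitrary compactly supported data.

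Pairwise parity of class-wise cross-entropies needs no tightening. We show that this non-convex problem is equivalent to minimizing a convex function of the logits, and that each of its KKT points is globally optimal in the last layer.

## 1 Introduction

Requirements such as fairness and safety are increasingly imposed on neural networks during training. This leads to the constrained machine learning (CML) problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\qquad i=1,\dots,m, \tag{1}$$

where $f$ and $g_i$ are non-convex, nonsmooth expectations.

Bosák et al. [1] proposed the Stochastic Penalty-Barrier Method (SPBM) for (1). For finite datasets, bounded iterates and summable dual steps, they proved stationarity of a transformed Lagrangian, without feasibility or complementarity. They also gave a one-neuron example, definable in an o-minimal structure, on which gradient methods never become feasible. They asked for natural assumptions that cover realistic problems and still give a KKT guarantee for a practical algorithm.

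Their example shows that definability alone cannot suffice, because the constraint violation may have stationary points. One can exclude these points by hypothesis, but such a hypothesis concerns the whole landscape of a network on unknown data and cannot be checked. We therefore ask:

> *Which constraints have no such points, whatever the hidden layers and whatever the data?*

We answer this for networks with an affine last layer and constraints that are expectations of $C^1$ losses of the output. The contributions are as follows.

- *Characterization.* For a given bound on the outputs, the absence of traps for all networks and data is equivalent to a pointwise inequality on the losses (Theorem 1). The inequality also gives a constraint qualification whose constant depends on neither the network nor the data.
- *A general repair.* Suppose the loss gradients are Lipschitz and the zero output is strictly feasible. Then adding finitely many temperature-scaled copies of the constraints removes all traps (Theorem 2). The feasible set can shrink, but it is unchanged for convex losses.
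- *Feasibility and KKT convergence.* Take a definable network, compactly supported data, and a compact convex weight set that allows the last layer to be set to zero. On the repaired system, the plain Lagrangian method with primal steps $\alpha/k$ and an explicit multiplier bound almost surely has only KKT limit points (Theorem 3). For any other trap-free system, the same holds on bounded runs with an unconstrained last layer and a large enough multiplier bound.
- *Hidden convexity of class parity.* The largest experiments of [1] constrain all pairwise differences of class-wise cross-entropies. With enough room for the output biases, this problem has an exact reformulation that is convex in the logits (Theorem 4). By contrast, parity between two demographic groups has a trap already in logistic regression (Proposition 2). We also give an example in which class parity accelerates training, as conjectured in [1] (Proposition 3).

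**Related work.** Methods for weakly convex constraints assume Slater-type or gradient lower-bound conditions [3, 4, 5]. Xiao et al. [2] treat path-differentiable problems under regularity and Sard-type assumptions. Bolte, Hochart and Pauwels [6] prove constraint qualification for generic levels of definable constraints, but their result concerns feasible points only. Cotter et al. [7] obtain feasibility for mixtures of models, and Elenter et al. [8] bound the infeasibility of exact Lagrangian minimizers.

The algorithm we study is not new. It is descent–ascent with a fast maximizing player, analysed for smooth problems by Lin, Jin and Jordan [9]. Being linear in the sampled constraints, it avoids the mini-batch bias studied in [1, 10]. We work with conservative fields [11, 12]. For general distributions, Bolte, Le and Pauwels [13] obtain criticality of all limit points of SGD under a Sard assumption. We use instead a quantitative form of the semismoothness of tame functions [14].

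Several of our ideas have precedents. Shamir [15] uses stationarity in a linear last layer to study unconstrained landscapes. Shrinking towards a strictly feasible point underlies Renegar's radial method [16]. That minimax rules often equalize risks is classical [17], and logit adjustment [18] exploits the link between class weights and biases. Khalili et al. [19] reduce two-group loss parity for convex models to a sequence of convex programs, under a condition on the group-wise minimizers. Reweighting towards the worst group or sample is studied in [20, 21].

## 2 Review of Stochastic Lagrangian Training

**Data and network.** The data are split into strata $r=1,\dots,R$, such as classes or demographic groups. Stratum $r$ has an arbitrary Borel distribution $P_r$ on $Z\times Y_r$, where the input set $Z$ and the label sets $Y_r$ are compact subsets of Euclidean spaces. The network is

$$h_x(z)=W\phi(\theta,z)+b\in\mathbb R^K,\qquad x=(\theta,W,b)\in\mathbb R^n .$$

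The set $X$ is closed and convex. With $g_0=f$, the functions in (1) are

$$g_i(x)=\sum_{r=1}^R\mathbb E_{P_r}\,\ell_{ir}(h_x(z),y),\qquad i=0,\dots,m. \tag{2}$$

Tolerances are absorbed into the losses. We write $g=(g_1,\dots,g_m)$, $g_{\max}=\max_{i\ge1}g_i$ and $\ell_{\lambda r}=\sum_{i\ge1}\lambda_i\ell_{ir}$. The symbol $\nabla\ell$ denotes the gradient in $h$, and $\Delta_m$ is the probability simplex. Unmarked norms are Euclidean or Frobenius.

The following assumption is in force throughout.

**Assumption 1.**
1. Each $\ell_{ir}$ and $\nabla\ell_{ir}$ is continuous in $(h,y)$.
2. Each $\phi(\cdot,z)$ is locally Lipschitz and has a conservative Jacobian $\mathcal J(\cdot,z)$. Both $\phi$ and $\mathcal J$ are bounded on bounded sets.
3. The maps $\phi$, $\mathcal J$ and $\ell_{ir}$ are definable in a common o-minimal structure.

This covers ReLU networks differentiated by backpropagation [12]. The expectations (2) need not be definable.

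**Oracle and KKT points.** A sample $\xi=(z_r,y_r)_{r\le R}$ consists of one draw from each stratum. Backpropagation returns a Borel selection of

$$D_i(x,\xi)=\Big\{\sum_r\big(J_r^\top W^\top u_r,\ u_r\phi(\theta,z_r)^\top,\ u_r\big):J_r\in\mathcal J(\theta,z_r)\Big\},\qquad u_r=\nabla\ell_{ir}(h_x(z_r),y_r).$$

Let $D_i(x)$ be the compact convex set with support function $u\mapsto\mathbb E\max_{d\in D_i(x,\xi)}\langle d,u\rangle$. The $(W,b)$-component of each of its elements is the ordinary partial gradient of $g_i$. A point $x\in X$ is a *KKT point* if, for some $\lambda\ge0$,

$$g(x)\le0,\qquad\langle\lambda,g(x)\rangle=0,\qquad0\in D_0(x)+\sum_{i\ge1}\lambda_iD_i(x)+N_X(x),$$

where $N_X$ is the normal cone.

**The method.** Let $F$ be a vector of functions of the form (2), and let $\mathcal W$ be a compact convex set of nonnegative weights. Unless stated otherwise,

$$F=(f,g),\qquad\mathcal W=\{(1,\lambda):\lambda\ge0,\ \|\lambda\|_1\le\Lambda\}. \tag{3}$$

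> **Algorithm 1** (Stochastic Lagrangian descent–ascent).
>
> **Input:** $x^1\in X$; $w^1\in\mathcal W$; batch size $B\ge1$; steps $\alpha_k=\alpha/k$ and $\beta_k=\beta k^{-a}$, where $\alpha,\beta>0$ and $0<a<1$.
>
> For $k=1,2,\dots$:
> 1. Draw $B$ fresh independent samples. Compute the batch averages $\bar F^k$ of the values and $\bar d_i^k$ of the backpropagated gradients at $x^k$.
> 2. Set $x^{k+1}=\operatorname{Proj}_X\big[x^k-\alpha_k\sum_iw_i^k\bar d_i^k\big]$.
> 3. Set $w^{k+1}=\operatorname{Proj}_{\mathcal W}\big[w^k+\beta_k\bar F^k\big]$.

## 3 Trap-Free Constraints

### 3.1 Theoretical Analysis of Traps

Call $\lambda\in\Delta_m$ *worst at $x$* if $\langle\lambda,g(x)\rangle=g_{\max}(x)\ge0$.

**Definition 1.** A point $x$ is a *trap* if $0\in\sum_{i\ge1}\lambda_iD_i(x)$ for some $\lambda$ that is worst at $x$.

A trap is thus either an infeasible stationary point of the largest violation, or a feasible point where the Mangasarian–Fromovitz condition fails.

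The last layer can move all outputs along any affine vector field, whatever the features are. The next definition asks that such motions suffice to reduce the violation.

**Definition 2.** The constraint losses are *certified at radius $H$* if, for every $\lambda\in\Delta_m$, there are an affine map $v:\mathbb R^K\to\mathbb R^K$ and a vector $\nu\ge0$ with $\|\nu\|_1\le1$ such that

$$\sum_{r=1}^R\ \max_{\|h\|\le H,\ y\in Y_r}\Big[\ell_{\lambda r}(h,y)-\ell_{\nu r}(h,y)-\langle\nabla\ell_{\lambda r}(h,y),v(h)\rangle\Big]<0. \tag{4}$$

Condition (4) involves neither the network nor the distributions. To relate it to them, define the $K\times(K+1)$ matrices

$$M_i(x)=\sum_r\mathbb E_{P_r}\big[\nabla\ell_{ir}(h_x(z),y)\,(h_x(z),1)^\top\big],\qquad M_\lambda=\sum_{i\ge1}\lambda_iM_i .$$

Substituting $h=W\phi+b$ gives

$$M_i=\big(\nabla_Wg_i\,W^\top+\nabla_bg_i\,b^\top,\ \nabla_bg_i\big). \tag{5}$$

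**Theorem 1 (Characterization).** *Fix the losses, the label sets and $H>0$. The following are equivalent.*

*(a) The losses are certified at radius $H$.*

*(b) There is $\sigma>0$ such that $\|M_\lambda(x)\|\ge\sigma$ for every network, all data distributions, every $x$ with $\sup_Z\|h_x\|\le H$, and every $\lambda$ that is worst at $x$.*

*(c) For no network and no data distributions is there a trap with $\sup_Z\|h_x\|\le H$.*

*If these conditions fail, a trap exists for finitely supported data and a one-hidden-layer ReLU network with a skip connection. This network can fit arbitrary outputs on those data.*

The proof is in Appendix B. By (5), part (b) gives

$$\|\nabla_{W,b}\langle\lambda,g\rangle(x)\|\ge\sigma\,(1+\|W\|^2+\|b\|^2)^{-1/2}.$$

Gradient lower bounds of this kind are usually assumed in convergence analyses.

**Proposition 1 (Examples).** *The following systems are certified at every radius.*

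1. *Losses that are convex in $h$, provided some constant output $h_0$ satisfies $\sum_r\max_y\ell_{ir}(h_0,y)<0$ for all $i\ge1$.*
2. *The constraints $L_r-L_s\le\varepsilon$ for all $r\ne s$, with $\varepsilon>0$. Here the strata are the $K$ classes, $L_r=\mathbb E_{P_r}\psi(\operatorname{softmax}_r(h))$, and $\psi$ is $C^1$ on $(0,1)$ with $\psi'<0$.*
3. *Upper bounds on these $L_r$ for a proper subset of the classes.*

The constraint in the counterexample of [1] falls under part 1. Its two label strata have losses $\frac34(h-1)^2$ and $\frac14h^2-\frac14$, which sum to $-\frac1{16}$ at $h_0=\frac34$. Appending an affine output layer to that network therefore removes every trap.

Some important constraints are not certified (Proposition 2), but a broad class of them can be repaired. On $\{\|h\|\le H\}$, let $G$ bound $\sum_r\max\|\nabla\ell_{ir}\|$ for all $i\ge0$. For all $i\ge1$, let $S>0$ bound the sum over $r$ of the Lipschitz constants of $\nabla\ell_{ir}$ in $h$. Assume that the zero output is strictly feasible:

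$$\sum_r\max_{y\in Y_r}\ell_{ir}(0,y)\le-2\kappa\quad\text{for all }i\ge1,\qquad\text{where }0<\kappa\le GH. \tag{6}$$

For positive tolerances and small $\kappa$, condition (6) holds for cross-entropy parity between arbitrary groups. It also holds for the softmax versions of demographic parity and equalized odds.

Put $\varrho=\min\{\frac12,\kappa/(SH^2)\}$ and $q_j=(1-\varrho)^j$. Let $j^*$ be the first index with $q_{j^*}\le\kappa/(4GH)$. The *tempered system* is

$$g_{ij}(\theta,W,b):=g_i(\theta,q_jW,q_jb)+\kappa(1-q_j)\le0,\qquad1\le i\le m,\quad0\le j\le j^*. \tag{7}$$

**Theorem 2 (Tempering removes all traps).** *Under (6), the system (7) is certified at radius $H$. Its feasible set is contained in that of (1). It contains every $x\in X$ with $g_{\max}(\theta,qW,qb)\le-\kappa(1-q)$ for all $q\in[0,1]$. If the constraint losses are convex in $h$, the two feasible sets coincide.*

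The new constraints only rescale the logits, so they require no additional pass through the hidden layers.

### 3.2 Convergence Analysis

**Theorem 3 (Feasibility and KKT convergence).** *Run Algorithm 1 from any initialization in one of the following settings.*

*(A) The losses are certified at radius $H$, the set $X$ restricts only $\theta$, and $\Lambda>G\sqrt{1+H^2}/\sigma$. Let $\mathcal E$ be the event that the iterates are bounded and $\limsup_k\sup_Z\|h_{x^k}\|\le H$.*

*(B) The set $X$ is compact and contains $(\theta,0,0)$ whenever it contains $(\theta,W,b)$, and $H$ bounds the outputs on $X\times Z$. Condition (6) holds, the algorithm is applied to (7), and $\Lambda>8(GH/\kappa)^2$. Let $\mathcal E$ be the whole sample space.*

*Then, almost surely on $\mathcal E$:*

1. *$\limsup_kg_i(x^k)\le0$ for all $i\ge1$;*
2. *$f(x^k)$ converges;*
3. *every limit point of $(x^k)$ is a KKT point, of (1) in setting (A) and of the tempered problem in setting (B).*

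Setting (B) assumes nothing about the trajectory. It needs no constraint qualification, no genericity of the tolerances and no finiteness of the data.

*Proof sketch (full proof in Appendix C).* The dual player is faster and has small regret. On average, the primal player therefore follows subgradients of $\Phi=f+\Lambda[g_{\max}]_+$. Since $\Phi$ need not be definable, the tame Sard theorem is unavailable. We show instead that the linearization errors of a definable function are integrable across scales, uniformly in the sample. This property survives expectations, and it makes the increases of $\Phi$ over unit time windows summable. All limit points are then stationary for $\Phi$. Finally, the certificate keeps their multipliers strictly below $\Lambda$, which forces feasibility. ∎

## 4 Application to Fairness Constraints

### 4.1 Parity Between Classes

Let the strata be the $K$ classes. Let $L_r$ be the expected cross-entropy on class $r$, and fix $\pi\in\Delta_K$ and $\varepsilon>0$. The CIFAR experiments of [1], with up to $9900$ constraints, have the form

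$$\min_{x\in X}\ \sum_r\pi_rL_r(x)\quad\text{s.t.}\quad L_r(x)-L_s(x)\le\varepsilon\quad(r\ne s). \tag{8}$$

We take $X=X_0\times[-b_{\max},b_{\max}]^K$, where $X_0$ is any compact convex set of weights $(\theta,W)$. We require $b_{\max}>2H_0+\varepsilon/2$, where $H_0$ bounds $\|W\phi(\theta,z)\|_\infty$ on $X_0\times Z$. With $L_{\max}=\max_rL_r$, define

$$\Phi_{\rm par}(x)=\sum_r\pi_r\max\{L_r(x),\,L_{\max}(x)-\varepsilon\}.$$

This function is convex in the logits, whereas the constraints in (8) are differences of convex functions. Let $C_{rs}(x)=\mathbb E_{P_r}\operatorname{softmax}_s(h_x(z))$ be the soft confusion matrix.

**Theorem 4 (Hidden convexity).** *In this setting the following hold.*

1. *Problem (8) and $\min_X\Phi_{\rm par}$ have the same value and the same minimizers.*
2. *At any KKT point of (8), the class weights $w_r=\pi_r+\sum_s(\lambda_{rs}-\lambda_{sr})$ form the stationary distribution of $C(x)$. In particular, they are positive.*
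3. *Every KKT point is a global solution of (8) among the points with the same $\theta$. For multinomial logistic regression, it is a global solution.*
4. *Run Algorithm 1 from any initialization with $F=(-\varepsilon,L_1,\dots,L_K)$ and*
$$\mathcal W_{\rm par}=\{(w_0,w):w\in\Delta_K,\ \tfrac12\|w-\pi\|_1\le w_0\le1\}.$$
*Then conclusions 1–3 of Theorem 3 hold almost surely for (8) itself.*

The method in part 4 uses $K+1$ dual variables instead of $K(K-1)$. It has no penalty parameter and no multiplier bound to choose.

### 4.2 Parity Between Demographic Groups

Theorem 4 depends on the groups being the classes.

**Proposition 2 (A smooth trap).** *There is a two-parameter logistic regression problem, with loss parity between two groups and $\varepsilon=0.1$, that has the following properties. The origin is strictly feasible. The unconstrained minimizer is infeasible and is a strict local minimizer of $g_{\max}$.*

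This trap involves no dead unit and no flat region. Since (6) holds, Theorem 3(B) applies to the tempered version of the problem.

### 4.3 Acceleration

Bosák et al. observed that class parity can lower the training loss below that of an unconstrained baseline. They conjectured that the constraints divert effort away from easy classes. The following example exhibits this mechanism in continuous time.

**Proposition 3.** *Let $K\ge8$, $\varepsilon=0.1$ and $0<\gamma\le K^{-3/2}$. There is a balanced dataset on which a linear softmax model, started at zero with unrestricted weights, behaves as follows. The subgradient flow of $\Phi_{\rm par}$ reaches mean loss $6\varepsilon/K$ within time $48\log K/(\varepsilon\gamma)^2$. The gradient flow of the mean loss needs time at least $K/(4\gamma^2)$.*

Both flows follow convex combinations of the class gradients, so the gain of order $K/\log K$ does not come from a larger learning rate. The gain is asymptotic in $K$ and does not explain the size of the effect reported in [1].

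**Conclusion.** For networks with an affine last layer and bounded outputs, freedom from traps for all architectures and data is a property of the constraint losses, described exactly by (4). Class parity has this property. Smooth constraints with a strictly feasible zero output acquire it after tempering. In the compact settings of Theorems 3(B) and 4, stochastic Lagrangian training approaches feasible KKT points from any initialization.

**Limitations.** Tempering can exclude good solutions of (1), and its constants are conservative. The traps in Theorem 1 may be saddle points that noise would escape. Our convergence results are asymptotic, require primal steps $\alpha/k$, and use conservative fields. The KKT multipliers are limits of averaged dual iterates, and we do not claim that the dual iterates themselves converge. Losses involving input derivatives, as in physics-informed networks, are not covered. We report no experiments.

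---

# Supplementary material

## A Preliminaries

We use the following standard notions and facts.

- **Conservative Jacobians [12].** Such a Jacobian $\mathcal J$ of $\phi$ is locally bounded, has nonempty values and has a closed graph. Along every absolutely continuous curve, for almost every $t$, we have $\frac d{dt}\phi(\theta(t))=J\dot\theta(t)$ for all $J\in\mathcal J(\theta(t))$.
- **Definable choice and uniform monotonicity [22].** A definable family of nonempty sets has a definable selection. For a definable family of curves on $(0,\infty)$ there is $N_0$ with the following property. Each curve is $C^1$, with monotone coordinates, on each of at most $N_0$ open intervals that cover all but finitely many points.
- **Minimax [23].** For a bi-affine function on a product of finite-dimensional convex sets, the first of them compact, the maximum over the first and the infimum over the second commute.
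- **Hardy–Littlewood inequality.** The operator $\omega\mapsto\sup_{\tau>0}\tau^{-1}\int_s^{s+\tau}\|\omega\|$ is bounded on $L^2(\mathbb R)$.

The field $D_i(\cdot,\xi)$ inherits the closed graph and the chain rule from $\mathcal J$. By Fatou's lemma, the support function of $D_i(x)$ is therefore upper semicontinuous in $x$.

## B Theoretical Results on Traps

### B.1 Proof of Theorem 1

Consider the Minkowski sum

$$\mathcal K=\sum_r\operatorname{conv}\Big\{\big(\ell_{ir}(h,y),\ \nabla\ell_{ir}(h,y)(h,1)^\top\big)_{i=1}^m:\ \|h\|\le H,\ y\in Y_r\Big\}.$$

It is a compact convex subset of a finite-dimensional space. Write its elements as $(g,M)$. Every network with outputs bounded by $H$ satisfies $(g(x),M(x))\in\mathcal K$. We show that (a), (b) and (c) are all equivalent to

$$M_\lambda\ne0\quad\text{whenever }(g,M)\in\mathcal K,\ \lambda\in\Delta_m\text{ and }\langle\lambda,g\rangle=[g_{\max}]_+. \tag{9}$$

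The last equality says exactly that $\lambda$ is worst.

*Step 1: (9) implies (b), and (b) implies (c).* The triples $(g,M,\lambda)$ in (9) form a compact set. On it, $\|M_\lambda\|$ is continuous and positive, which gives (b). At a trap, (5) gives $M_\lambda(x)=0$. Hence (b) implies (c).

*Step 2: (c) implies (9).* Suppose (9) fails at $(g,M,\lambda)$. By the definition of $\mathcal K$, the pair $(g,M)$ arises from finitely supported laws of $(h,y)$, one for each stratum. List their atoms as $(h_j,y_j)$, $j\le N$, and give atom $j$ the input $z_j=(h_j,\mathbf e_j)\in\mathbb R^{K+N}$. Take

$$\phi(\theta,(z',z''))=(z',[\theta z'']_+),\qquad\theta\in\mathbb R^{N\times N},$$

with its Clarke Jacobian. At $\theta=I$, the last layer can fit arbitrary outputs.

Now let all entries of $\theta$ equal $-1$, and put $W=(I,0)$ and $b=0$. Then $h_x(z_j)=h_j$, so $g(x)=g$. All ReLU units are strictly inactive on the data. The derivatives in $\theta$ and in the second block of $W$ therefore vanish. The remaining derivatives of $\langle\lambda,g\rangle$ are the entries of $M_\lambda=0$. So $x$ is a trap, of the kind described in the theorem.

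*Step 3: (9) is equivalent to (a).* Fix $\lambda$ and write $v(h)=V(h,1)$. The left side of (4) equals $\max_{\mathcal K}Q$, where

$$Q=\langle\lambda-\nu,g\rangle-\langle V,M_\lambda\rangle .$$

For fixed $(g,M)$, the infimum of $Q$ over $(\nu,V)$ is $-\infty$ if $M_\lambda\ne0$. Otherwise it equals $\langle\lambda,g\rangle-[g_{\max}]_+\le0$. So (9) holds for this $\lambda$ exactly when the infimum is negative at every point of $\mathcal K$.

The infimum is upper semicontinuous on the compact set $\mathcal K$, so this is equivalent to $\max_{\mathcal K}\inf_{\nu,V}Q<0$. By the minimax theorem, it is equivalent to $\inf_{\nu,V}\max_{\mathcal K}Q<0$, which is (4). ∎

### B.2 Proof of Proposition 1

Take $\nu=0$ throughout.

For part 1, take $v(h)=h-h_0$. By convexity, the bracket in (4) is at most $\ell_{\lambda r}(h_0,y)$.

For parts 2 and 3, write $p=\operatorname{softmax}(h)$ and $c_r(h)=\psi(p_r)$. For a nonempty proper set $I$ of classes,

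$$\langle\nabla c_r,\mathbf 1_I\rangle=\psi'(p_r)\,p_r\Big(\mathbf 1_{r\in I}-\sum_{s\in I}p_s\Big).$$

This is negative for $r\in I$ and positive for $r\notin I$. It is bounded away from zero on $\{\|h\|\le H\}$.

In part 2 we can write $\ell_{\lambda r}=\mu_rc_r-\varepsilon/K$ with $\sum_r\mu_r=0$. If $\mu=0$, take $v=0$. Otherwise $I=\{r:\mu_r>0\}$ is nonempty and proper. With $v\equiv-t\mathbf 1_I$, the left side of (4) tends to $-\infty$ as $t\to\infty$.

In part 3, use the same $v$ with $I$ the support of $\lambda$. ∎

### B.3 Proof of Theorem 2

The losses of (7) are $\ell_{ijr}(h,y)=\ell_{ir}(q_jh,y)+\kappa(1-q_j)/R$. Put $\ell_{i,j^*+1,r}=0$. We claim that, for all $i$ and $j\le j^*$,

$$\sum_r\max_{\|h\|\le H,\ y\in Y_r}\big[\ell_{ijr}-\ell_{i,j+1,r}-\varrho\langle\nabla\ell_{ijr},h\rangle\big]\le-\frac{\varrho\kappa^2}{8GH}. \tag{10}$$

Let $j<j^*$. Since $q_j-q_{j+1}=\varrho q_j$, Taylor's inequality at $q_jh$ bounds the left side by

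$$-\kappa\varrho q_j+\tfrac12SH^2\varrho^2q_j^2\le-\tfrac12\kappa\varrho q_j.$$

As $q_j>\kappa/(4GH)$, this gives (10).

For $j=j^*$, condition (6) bounds the left side by

$$-2\kappa+\kappa+(1+\varrho)GHq_{j^*}\le-\kappa/2.$$

This gives (10) because $\kappa\le GH$.

Given $\lambda$, take $v(h)=\varrho h$. Set $\nu_{i0}=0$ and $\nu_{i,j+1}=\lambda_{ij}$ for $j<j^*$. Averaging (10) with the weights $\lambda_{ij}$ gives (4).

The two inclusions between feasible sets follow directly from (7), since $g_{i0}=g_i$. If the losses are convex and $g_i(x)\le0$, then $g_i(\theta,qW,qb)\le-2\kappa(1-q)$, so $x$ satisfies (7). ∎

## C Convergence Analysis

In this appendix $F$ and $\mathcal W$ are general, and $D_i$ denotes the field of $F_i$. Put

$$\Phi(x)=\max_{w\in\mathcal W}\langle w,F(x)\rangle.$$

Call $x\in X$ *$\Phi$-stationary* if $0\in\sum_iw_iD_i(x)+N_X(x)$ for some $w$ attaining this maximum.

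**Proposition 4.** *Almost surely on the event that the iterates of Algorithm 1 are bounded, $\Phi(x^k)$ converges and every limit point is $\Phi$-stationary.*

We may assume that $X$ is compact. Indeed, let $R_0$ be an integer. On the event $\sup_k\|x^k\|\le R_0$, intersecting $X$ with the ball of radius $R_0+1$ changes neither the iterates nor the normal cones at their limit points.

All sampled values and gradients are then uniformly bounded. Let $v_i(x)\in D_i(x)$ be the mean of the backpropagated gradient of $F_i$. Below, $C$ denotes a constant that may change from line to line.

### C.1 Two Deterministic Lemmas

**Lemma 1 (Linearization errors across scales).** *There is $A<\infty$ with the following property. For each $x\in X$ there is a nondecreasing function $\delta_x\ge0$ with $\int_0^\infty\delta_x(r)r^{-2}\,dr\le A$ such that*

$$\langle w,F(x')-F(x)\rangle\le\Big\langle\sum_iw_iv_i(x'),\,x'-x\Big\rangle+\delta_x(\|x'-x\|)\qquad(x'\in X,\ w\in\mathcal W).$$

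*Proof.* Fix $i$ and a closed ball $\mathbb B\supseteq X$. Let $L$ bound $D_i(\cdot,\xi)$ on $\mathbb B$ for all $\xi$ in the support of the data. For such $\xi$, the sample function $F_i(\cdot,\xi)$ is $L$-Lipschitz on $\mathbb B$. Define

$$\delta(r)=\max\{F_i(x',\xi)-F_i(x,\xi)-\langle d,x'-x\rangle:\ x'\in\mathbb B,\ \|x'-x\|\le r,\ d\in D_i(x',\xi)\}.$$

The maximum is attained. It is nonnegative, nondecreasing in $r$, and definable in $(x,\xi,r)$.

Choose maximizers $x'(r)=x+ru(r)$ and $d(r)$ definably in $(x,\xi,r)$. Then $\|u\|\le1$. Apart from finitely many points, $(0,\infty)$ splits into at most $N_0$ intervals on which $u$ is $C^1$ with monotone coordinates. The number $N_0$ does not depend on $(x,\xi)$.

Put $\chi(r)=\big(F_i(x'(r),\xi)-F_i(x,\xi)\big)/r$, so that $|\chi|\le L$. On each interval, $\chi$ is locally absolutely continuous, and the chain rule gives, almost everywhere,

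$$\dot\chi=\frac{\langle d,u+r\dot u\rangle-\chi}{r}=\langle d,\dot u\rangle-\frac{\delta(r)}{r^2}.$$

On each interval $\int\|\dot u\|\le2n$. Hence

$$\int_0^\infty\delta(r)r^{-2}\,dr\le2N_0(n+1)L.$$

Now take expectations over $\xi$ and apply Tonelli's theorem. Multiply by $\max_{\mathcal W}w_i$ and sum over $i$. Since the weights are nonnegative, this gives the required $\delta_x$. ∎

**Lemma 2 (Approximate descent).** *Let $\zeta:[0,2]\to\mathbb R^n$ and $\Psi:[0,2]\to\mathbb R$ be $L$-Lipschitz. Let $N=\log(1/\eta)\ge1$, and let $e\ge0$ satisfy $\int_0^2e\le\eta^5$. Suppose that for each $s\in[0,1]$ there is a nondecreasing $\delta_s\ge0$ with $\int_0^\infty\delta_s(r)r^{-2}dr\le A$ such that, for almost every $t\in[s,2]$,*

$$\Psi(t)-\Psi(s)\le-\langle\dot\zeta(t),\zeta(t)-\zeta(s)\rangle+\delta_s\big(\|\zeta(t)-\zeta(s)\|+\eta^5\big)+e(t). \tag{11}$$

*Then, for every $T\in[0,1]$ and with $C$ depending only on $L$ and $A$,*

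$$\Psi(T)-\Psi(0)+\|\zeta(T)-\zeta(0)\|^2\le CN^{-1},\qquad\Psi(T)-\Psi(0)\le CN^{-3/2}.$$

*Proof. Step 1 (Averaging over scales).* Put

$$\Gamma=\Psi(T)-\Psi(0),\qquad d_s(\tau)=\|\zeta(s+\tau)-\zeta(s)\|,\qquad E(\tau)=\tau^{-2}\int_0^Td_s(\tau)^2\,ds.$$

For $i\in\{2,4\}$, let $I_i=[\eta^i,\eta^{i-1}]$, so that $\int_{I_i}d\tau/\tau=N$. Define

$$\mu_i(s)=\max_{\tau\in I_i}\frac{d_s(\tau)+\eta^5}{\tau}\le L+1 .$$

Set $t=s+\tau$ in (11). The inner product there equals $\frac12\partial_\tau d_s^2$. Multiply by $\tau^{-2}$ and integrate over $\tau\in I_i$ and $s\in[0,T]$. The four terms are estimated as follows.

- We have $\int_0^T(\Psi(s+\tau)-\Psi(s))\,ds\ge\tau\Gamma-L\tau^2$.
- Integration by parts gives $\int_{I_i}\frac12(\partial_\tau d_s^2)\tau^{-2}d\tau\ge\int_{I_i}d_s^2\tau^{-3}d\tau-\frac12\mu_i(s)^2$.
- By monotonicity, the $\delta_s$-term is at most $\int_{I_i}\delta_s(\mu_i(s)\tau)\tau^{-2}d\tau\le A\mu_i(s)$.
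- The $e$-term contributes at most $\eta^{5-i}\le\eta$ in total.

Together these give

$$N\Gamma+\int_{I_i}E(\tau)\frac{d\tau}\tau\le C\int_0^T\mu_i(s)\,ds+C\eta. \tag{12}$$

*Step 2 (Fine scales).* For $i=4$, the right side of (12) is at most $C$. Hence some $\tau_0\in I_4$ satisfies $\Gamma+E(\tau_0)\le C/N$. Put $\omega(s)=(\zeta(s+\tau_0)-\zeta(s))/\tau_0$. Then $\int_0^T\|\omega\|^2=E(\tau_0)$, and

$$\Big\|\zeta(t)-\zeta(s)-\int_s^t\omega\Big\|\le L\eta^3\qquad(0\le s\le t\le1+\eta). \tag{13}$$

By Cauchy–Schwarz, $\|\zeta(T)-\zeta(0)\|^2\le E(\tau_0)+C\eta$. Since $\eta\le1/N$, the first claim follows.

*Step 3 (Coarse scales).* For the second claim we may assume $\Gamma\ge0$. Step 2 then gives $\int_0^{T+\eta}\|\omega\|^2\le C/N$. By (13),

$$\mu_2(s)\le\sup_{0<\tau\le\eta}\frac1\tau\int_s^{s+\tau}\|\omega\|+(L+1)\eta.$$

The Hardy–Littlewood and Cauchy–Schwarz inequalities give $\int_0^T\mu_2\le CN^{-1/2}$. Now (12) with $i=2$ gives $\Gamma\le CN^{-3/2}$. ∎

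### C.2 Proof of Proposition 4

*Step 1 (Dual gap).* Put $e_k=\Phi(x^k)-\langle w^k,F(x^k)\rangle\ge0$. Consider a block of indices $k\le l<k+p$, where $p=\lceil k^{(1+a)/2}\rceil\le k$. Let $w^*$ be a measurable maximizer defining $\Phi(x^k)$.

On the block, $\|x^l-x^k\|\le Cp/k$. Therefore $\langle w^*-w^l,F(x^l)\rangle\ge e_l-Cp/k$. The projection is nonexpansive, so

$$\|w^{l+1}-w^*\|^2\le\|w^l-w^*\|^2-2\beta_l\langle w^*-w^l,\bar F^l\rangle+C\beta_l^2 .$$

Take expectations and sum over the block, using $\beta_k/2\le\beta_l\le\beta_k$. With $c=\frac12\min\{a,(1-a)/2\}<\frac14$, we obtain

$$\frac1p\sum_{l=k}^{k+p-1}\mathbb Ee_l\le C\Big(\frac1{p\beta_k}+\beta_k+\frac pk\Big)\le Ck^{-2c}.$$

Summing over consecutive blocks gives $\sum_l\alpha_ll^c\,\mathbb Ee_l\le C\sum_ll^{-1-c}<\infty$. Hence, almost surely,

$$\sum_{l\ge k}\alpha_le_l=O(k^{-c}). \tag{14}$$

*Step 2 (Removing the noise).* Write the primal step as

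$$x^{k+1}=x^k-\alpha_k(u^k+\epsilon^k),\qquad u^k=\sum_iw_i^kv_i(x^k)+n^k.$$

Here $\epsilon^k$ is a bounded martingale difference, and $n^k\in N_X(x^{k+1})$ is bounded.

The martingale $\sum_k\alpha_kk^{1/4}\epsilon^k$ is bounded in $L^2$, so it converges almost surely. Summation by parts then gives $\sum_{l\ge k}\alpha_l\epsilon^l=O(k^{-1/4})$. Fix a realization on which this bound and (14) hold. The points

$$\zeta^k=x^k-\sum_{l\ge k}\alpha_l\epsilon^l$$

satisfy $\zeta^{k+1}=\zeta^k-\alpha_ku^k$.

For any $x\in X$ we have $\Phi(x)\ge\langle w^k,F(x)\rangle$ and $\langle n^k,x^k-x\rangle\ge-C\alpha_k$. Lemma 1 therefore gives

$$\Phi(x^k)-\Phi(x)\le\langle u^k,x^k-x\rangle+\delta_x(\|x^k-x\|)+e_k+C\alpha_k. \tag{15}$$

*Step 3 (Convergence of values).* Let $t_k=\sum_{l<k}\alpha_l$. Interpolate $\zeta(t_k)=\zeta^k$ linearly, and extend $x,w,n,e$ as constants on each $[t_k,t_{k+1})$. Put $\Psi(t)=\Phi(\zeta(t))$. Both $\zeta$ and $\Psi$ are bounded and Lipschitz.

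Since $t_k\le\alpha(1+\log k)$, errors of order $k^{-c}$ decay exponentially in $t_k$. Apply (15) with $x=x(s)$, and replace $x(t)$ and $x(s)$ by $\zeta(t)$ and $\zeta(s)$. Absorb the resulting additive errors into $e$. By (14), the hypotheses of Lemma 2 then hold on $[t,t+2]$ for every large $t$, with $\delta_s=\delta_{x(s)}$ and $N=c't$ for a fixed $c'>0$. Thus

$$\Psi(t+T)-\Psi(t)\le Ct^{-3/2}\qquad(0\le T\le1).$$

Along the integers, $\Psi$ is bounded and has summable increases, so it converges. Applying the same bound on $[\lfloor t\rfloor,t]$ and $[t,\lceil t\rceil]$ shows that $\Psi(t)$ converges. Hence $\Phi(x^k)$ converges. The first bound of Lemma 2 now gives

$$\sup_{0\le T\le1}\|\zeta(t+T)-\zeta(t)\|\to0. \tag{16}$$

*Step 4 (Stationarity).* Let $x^{k_j}\to\hat x$. By (16), $x(t)\to\hat x$ uniformly on the windows $[t_{k_j},t_{k_j}+1]$. Pass to a subsequence along which the window integrals of $w(t)$, $w_i(t)v_i(x(t))$ and $n(t)$ converge. Call the limits $\hat w\in\mathcal W$, $\hat d_i$ and $\hat n$.

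Since $w_i(t)\ge0$ and the support function of $D_i$ is upper semicontinuous, $\hat d_i\in\hat w_iD_i(\hat x)$. Passing to the limit in the normal cone inequality gives $\hat n\in N_X(\hat x)$. By (16), $\sum_i\hat d_i+\hat n=0$. By (14), $\langle\hat w,F(\hat x)\rangle=\Phi(\hat x)$. So $\hat x$ is $\Phi$-stationary. ∎

### C.3 Proof of Theorem 3

In this proof, $g$ denotes the system given to the algorithm, so $\Phi=f+\Lambda[g_{\max}]_+$. By Proposition 4, every limit point $x$ is $\Phi$-stationary, with some weight $(1,\lambda)$.

It suffices to prove $\|\lambda\|_1<\Lambda$. Indeed, $\lambda$ maximizes $\langle\cdot,g(x)\rangle$ over the set in (3), so this forces $g(x)\le0$ and $\langle\lambda,g(x)\rangle=0$. That is conclusion 3. Conclusion 1 then follows from boundedness, and conclusion 2 from the convergence of $\Phi(x^k)$.

Assume $\lambda\ne0$. Then $\hat\lambda=\lambda/\|\lambda\|_1$ is worst at $x$.

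*Setting (A).* The outputs at $x$ are bounded by $H$. Stationarity in the last layer and (5) give $M_0+\|\lambda\|_1M_{\hat\lambda}=0$. By Theorem 1(b),

$$\|\lambda\|_1\le G\sqrt{1+H^2}/\sigma<\Lambda.$$

*Setting (B).* Let $\rho_0$ and $\rho_{ij}$ be the derivatives of $f$ and $g_{ij}$ in the direction $(0,W,b)$. Then $|\rho_0|\le GH$ and $\rho_{ij}=\sum_r\mathbb E\langle\nabla\ell_{ijr},h_x\rangle$.

If $\lambda_{ij}>0$, then $g_{ij}(x)=g_{\max}(x)\ge0$. Hence $g_{ij}(x)\ge g_{i,j+1}(x)$, where $g_{i,j^*+1}=0$. Taking expectations in (10) gives $\rho_{ij}\ge\kappa^2/(8GH)$.

Since $(\theta,0,0)\in X$, every element of $N_X(x)$ has a nonnegative inner product with $(0,W,b)$. Stationarity therefore gives $\rho_0+\sum\lambda_{ij}\rho_{ij}\le0$. It follows that $\|\lambda\|_1\le8(GH/\kappa)^2<\Lambda$. ∎

## D Results on Fairness Constraints

### D.1 Proof of Theorem 4

*Step 1 (Dual representation).* Let $(w_0,w)\in\mathcal W_{\rm par}$. Then $w_0\ge\sum_r[w_r-\pi_r]_+=\sum_r[\pi_r-w_r]_+$, and therefore

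$$\begin{aligned}\langle w,L\rangle-\varepsilon w_0&\le\langle\pi,L\rangle+\sum_r[\pi_r-w_r]_+(L_{\max}-\varepsilon-L_r)\\&\le\langle\pi,L\rangle+\sum_r\pi_r[L_{\max}-\varepsilon-L_r]_+=\Phi_{\rm par}.\end{aligned}$$

Equality is attained by moving all the mass of the classes with $L_r<L_{\max}-\varepsilon$ to a worst class. So $\Phi_{\rm par}$ is the function $\Phi$ associated with $\mathcal W_{\rm par}$. It equals $f$ at feasible points. The equality cases show that every maximizer has $w_0=\frac12\|w-\pi\|_1$ and satisfies

$$\begin{gathered}w_r>\pi_r\Rightarrow L_r=L_{\max},\qquad w_r<\pi_r\Rightarrow L_r\le L_{\max}-\varepsilon,\\L_r<L_{\max}-\varepsilon\Rightarrow w_r=0.\end{gathered} \tag{17}$$

*Step 2 (The bias equation).* The matrix $C$ is row-stochastic with positive entries, and $\partial L_r/\partial b_s=C_{rs}-\mathbf 1_{r=s}$. Stationarity of $\langle w,L\rangle$ in the biases reads

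$$w=C^\top w+n, \tag{18}$$

where $n$ is normal to the box at $b$. Summing the coordinates gives $\sum_rn_r=0$.

Suppose $n\ne0$. Then $n_r>0>n_s$ for some $r$ and $s$, so $b_r=b_{\max}$ and $b_s=-b_{\max}$. Each $L_j$ lies within $2H_0$ of $\log\sum_i\exp(b_i)-b_j$. Hence

$$L_s-L_r\ge2b_{\max}-4H_0>\varepsilon. \tag{19}$$

*Step 3 (Parts 1 and 4).* Suppose (18) holds for a maximizer $(w_0,w)$. If $n\ne0$, then (19) and (17) give $w_r=0$, while (18) gives $w_r\ge n_r>0$. So $n=0$, and $w=C^\top w$ has positive entries. By (17), no class has $L_r<L_{\max}-\varepsilon$. Thus $x$ is feasible.

A minimizer of $\Phi_{\rm par}$ over $X$ minimizes a convex function of $b$ over the box. It therefore satisfies (18) for some maximizer, and is feasible. Since $\Phi_{\rm par}=f$ on the feasible set, part 1 follows.

A $\Phi$-stationary point also satisfies (18), so it is feasible. Define

$$\lambda_{rs}=[w_r-\pi_r]_+[\pi_s-w_s]_+/w_0,$$

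with $\lambda=0$ if $w_0=0$. By (17) and feasibility, $\lambda$ is supported on active constraints. Moreover, $w_r=\pi_r+\sum_s(\lambda_{rs}-\lambda_{sr})$. So the point is a KKT point, and Proposition 4 gives part 4.

*Step 4 (Parts 2 and 3).* At any KKT point, the class weights sum to one and satisfy (18). Feasibility excludes (19), so $n=0$. By the Perron–Frobenius theorem, $w$ is the unique stationary distribution of $C$, and it is positive.

Consequently $\langle w,L\rangle$ is convex in $(W,b)$. By stationarity, $x$ minimizes it over the points of $X$ with the same $\theta$. For any feasible such point $x'$,

$$f(x')\ge\langle w,L(x')\rangle-\varepsilon\|\lambda\|_1\ge\langle w,L(x)\rangle-\varepsilon\|\lambda\|_1=f(x).\qquad∎$$

### D.2 Proof of Proposition 2

Let $h=Wz+b$ be scalar, with loss $\log(1+\exp h)-yh$, and let $s$ be the logistic function. Take two equally weighted groups indexed by $a\in\{1,5\}$. In group $a$, let $z=\pm a$ with equal probability, and let $P(y=1\mid z)=s(z)$.

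At $(W,b)=(1,0)$, both group losses $L_a$ have zero gradient, and their Hessians are $s'(a)\operatorname{diag}(a^2,1)$. This point is therefore the unconstrained minimizer. Since $s'(1)>0.19$ and $25s'(5)<0.17$, the Hessian of $L_1-L_5$ there is positive definite.

At this point $L_1>0.58$ and $L_5<0.05$. So $g_{\max}=L_1-L_5-0.1$ nearby, and $g_{\max}$ has a positive strict local minimum. At the origin, both losses equal $\log2$. ∎

### D.3 Proof of Proposition 3

Take one input in $\mathbb R^K$ per class:

$$z_1=\mathbf e_1+\gamma\mathbf e_2,\qquad z_2=\mathbf e_1-\gamma\mathbf e_2,\qquad z_r=\mathbf e_r\quad(r\ge3).$$

*Step 1 (Flow of the mean loss).* Put

$$\Gamma=(h_1-h_2)(z_1)+(h_2-h_1)(z_2)=2\gamma(W_{12}-W_{22}).$$

The entries $W_{12}$ and $W_{22}$ each move at speed at most $2\gamma/K$. Hence $\Gamma(t)\le8\gamma^2t/K$. By convexity, $L_1+L_2\ge2\log(1+\exp(-\Gamma/2))$. A mean loss of at most $0.6/K$ thus forces $\Gamma\ge2$, and so $t\ge K/(4\gamma^2)$.

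*Step 2 (Flow of $\Phi_{\rm par}$).* Since $\Phi_{\rm par}$ is convex, for almost every time we have $\frac d{dt}\Phi_{\rm par}=-\|\dot x\|^2$ and $\dot x=-\sum_rw_r\nabla L_r$, where $(w_0,w)$ is a maximizer. Define a matrix $U$ by

$$U\mathbf e_1=(\mathbf e_1+\mathbf e_2)/\sqrt K,\qquad U\mathbf e_2=\mathbf e_1-\mathbf e_2,\qquad U\mathbf e_r=\mathbf e_r/\sqrt K\quad(r\ge3).$$

Then $\|U\|^2=3$. The matrix $U$ classifies $z_r$ with margin $m_r=2\gamma$ for $r\le2$, and with margin $m_r=K^{-1/2}\ge K\gamma$ for $r\ge3$. Pairing $\dot W$ with $U$ gives

$$\sqrt3\,\|\dot x\|\ge\Sigma:=\sum_rw_rm_r\big(1-\exp(-L_r)\big).$$

We claim that $\Sigma\ge\gamma\varepsilon/4$ whenever $\Phi_{\rm par}\ge6\varepsilon/K$.

If $L_{\max}\ge2\varepsilon$, then (17) gives $L_r\ge\varepsilon$ on the support of $w$, and the claim follows.

Otherwise, put $A_1=w_1L_1+w_2L_2$ and $A_2=\sum_{r\ge3}w_rL_r$. Since $1-\exp(-L)\ge L/2$ on $[0,1]$, we have $\Sigma\ge\gamma A_1+K\gamma A_2/2$. We may therefore assume $A_2<\varepsilon/(2K)$. From $\Phi_{\rm par}=A_1+A_2-\varepsilon w_0$ and $w_1+w_2\le2/K+w_0$, we get

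$$\varepsilon w_0+5\varepsilon/K\le A_1\le4\varepsilon/K+w_0L_{\max}.$$

Thus $L_{\max}-\varepsilon\ge\varepsilon/K$. By (17), $A_2\ge(1-w_1-w_2)\varepsilon/K$, so $w_1+w_2>\frac12$. Since $K\ge8$, this gives $w_0\ge\frac14$ and $A_1\ge\varepsilon/4$, which proves the claim.

Hence $\Phi_{\rm par}$ decreases from $\log K$ at rate at least $\gamma^2\varepsilon^2/48$ until it reaches $6\varepsilon/K$. The mean loss never exceeds $\Phi_{\rm par}$, which completes the proof. ∎
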